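# Boundary false discovery rate control without exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boundary false discovery rate (bFDR) of a novelty detector is the probability that its least extreme discovery is an inlier. Gao, Roquain and Xiang (2026) control it when inliers and calibration data are exchangeable, and ask what can be done under distribution shift. We answer this question for independent observations. We introduce the support line by betting (SLB), which controls the bFDR at all sample sizes when the *average* inlier law is dominated by a reweighted calibration law. Every inlier may have its own distribution, and the weights may be unbounded. SLB is optimal in two senses. First, we find the exact asymptotic trade-off between the worst-case bFDR of a procedure and its distance from the support line. SLB attains it, while the worst-case bFDR of the support line and of its conformal correction tends to one. Second, at a regular boundary, SLB has regret of order $(n\wedge m)^{-2/3}$ with $n$ calibration and $m$ test examples. No valid procedure improves on this order, even if it knows the true distribution and need only be valid for identically distributed inliers.

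## 1 Motivation and contributions

A novelty detector compares test examples with a reference sample of normal examples and flags those that look different. Conformal $p$-values equip any such detector with a finite-sample false discovery rate (FDR) guarantee (Bates et al., 2023; Marandon et al., 2024). This guarantee is an average over the discoveries, and it allows the weakest of them to be mostly false. Soloff et al. (2024) therefore proposed to control the probability that the last discovery is false, and did so with the support line (SL) procedure. Gao et al. (2026) showed that SL loses this control with conformal $p$-values. They restored it by lowering the level (the SLC procedure), combined with subsampling when calibration data are scarce.

Their results require the inliers to be exchangeable with the calibration sample, and they leave the removal of this assumption as an open problem. The assumption fails under covariate shift. It also fails in milder situations. Suppose that several machines are monitored, each with its own normal behavior, and that calibration examples and inliers come from these machines in the same fixed proportions. The two samples have the same law on average, but they are not exchangeable. We show that this alone can make the last discovery of SL or SLC false with probability close to one.

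Validity on average is much less harmful to the FDR. For independent compound $p$-values (Armstrong, 2022), the Benjamini–Hochberg procedure loses at most a factor $1.93$ (Barber and Samworth, 2025). Zhu et al. (2026) study local and boundary error rates for compound $p$-values. Theirs is the closest setting to ours, and we claim no priority for the qualitative fragility of SL. In our problem the null law must in addition be learned from a sample, possibly a shifted one. Weighted conformal methods handle covariate shift for coverage and for the FDR (Tibshirani et al., 2019; Jin and Candès, 2026), but we know of no counterpart for the bFDR. For knockoff statistics, Soloff (2026) and Xiang and Weinstein (2026) control the bFDR by moving the support line by at most one step. We show that no bounded move suffices here.

Our contributions are the following.

(i) *The cost of losing exchangeability.* We determine the smallest worst-case bFDR of any procedure that stays within a given distance of the support line (Theorem 1 and Corollary 1).

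(ii) *A valid procedure.* SLB controls the bFDR under a condition on average laws, for all $n$ and $m$ (Theorem 2). This covers covariate shift, drift, stratified sampling and contaminated calibration data. An adaptive version estimates the null proportion (Theorem 3).

(iii) *Power at any calibration size.* The regret of SLB vanishes whenever $n,m\to\infty$, whatever their ratio, and we give its rate under a margin condition (Theorem 4).

(iv) *The price of validity.* With square-integrable weights near a regular boundary, no valid procedure has a better rate, even at a single known distribution (Theorem 5).

(v) *Individual reliability.* Under exact or approximate monotonicity of the average likelihood ratio, the guarantee extends to every discovery (Corollary 2).

**Table 1.** Bounds on the bFDR at level $\alpha$, with $m_0=\pi_0m$ inliers.

| Method | Exchangeable data | Equal average laws | Known covariate shift |
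|---|---|---|---|
| SL | $\pi_0\alpha+m_0/(n+1)$ | worst case $\to1$ | – |
| SLC | $\pi_0\alpha$ | worst case $\to1$ if $\lim m/n<\alpha$ | – |
| **SLB** | $\pi_0\alpha$ | $\pi_0\alpha$ | $\pi_0\alpha$ |

## 2 Setting

We observe a calibration sample $X_1,\dots,X_n$ and a test sample $X_{n+1},\dots,X_{n+m}$, with values in $\mathcal X$. The law of $X_j$ is $P_j$. An unknown set $\mathcal H_0\subseteq[m]$, of size $m_0=\pi_0m$, indexes the inliers (nulls). The other test examples are novelties. A score $S:\mathcal X\to\mathbb R$ and a weight $w:\mathcal X\to[0,\infty)$ are fixed in advance, and $S_j=S(X_j)$. Put
$$\bar P=\frac1n\sum_{j\le n}P_j,\qquad \bar Q=\frac1m\sum_{i\le m}P_{n+i},\qquad \nu=\frac1m\sum_{i\in\mathcal H_0}P_{n+i}.$$
Throughout, each score has a continuous distribution function and there are almost surely no ties.

**Assumption 1.** The calibration examples and the inliers are mutually independent, and are independent of the family of novelties.

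**Assumption 2.** For some constant $\pi$, we have $\nu(B)\le\pi\int_Bw\,d\bar P$ for every measurable set $B$.

The procedures do not use $\pi$. Here are four instances of Assumption 2.

- *Shift and drift.* If the average inlier law has density $w$ with respect to $\bar P$, then $\pi=\pi_0$. Equal average laws correspond to $w\equiv1$.
- *Unknown shift between observed strata.* Suppose that stratum $z$ contains $n_z\ge1$ calibration examples and $m_z$ test examples, and that its inliers and calibration examples share a law. Then $w=(m_z/m)/(n_z/n)$ gives $\pi=1$, however many strata there are.
- *Estimated weights.* If the true density ratio is at most $\Gamma w$, then $\pi=\Gamma\pi_0$.
- *Contamination.* If $\bar P$ mixes the average inlier law with a fraction $\varepsilon$ of any other law, then $w\equiv1$ gives $\pi=\pi_0/(1-\varepsilon)$.

A procedure selects an index $\hat\imath\in[m]\cup\{0\}$, possibly at random, and rejects $R=\{i:S_{n+i}\ge\hat s\}$. Here $\hat s=S_{n+\hat\imath}$, except that $\hat s=+\infty$ when $\hat\imath=0$. We write $\hat k=|R|$. The criterion is
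$$\mathrm{bFDR}(R)=\mathbb P(\hat\imath\in\mathcal H_0).$$

The conformal $p$-values are $p_i=(1+\#\{j\le n:S_j\ge S_{n+i}\})/(n+1)$. Let $\sigma$ order the test examples by decreasing score. SL at level $\alpha$ takes for $\hat k$ the last maximizer of
$$G_k=k-\frac m\alpha\,p_{\sigma(k)},\qquad G_0=0. \tag{1}$$
SLC is SL at level $\alpha-m/(n+1)$. It rejects nothing when this number is not positive.

## 3 Main results

We first show how far a valid procedure must depart from SL, and then construct one that departs no further.

### 3.1 Bounds for procedures close to SL

Fix $\alpha\in(0,1)$ and rational numbers $\pi_0\in(0,1)$ and $\rho>0$. Let $m\to\infty$ along the integers for which $m_0=\pi_0m$ and $n=m/\rho$ are integers. Let $\mathcal M_m$ be the set of configurations with independent observations and equal average laws, that is, $\nu=\pi_0\bar P$.

For $d>0$, call a sequence of procedures *$d$-close to SL at level $\alpha$* if
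$$\inf_{\mathcal M_m}\mathbb P\Big(G_{\hat k}\ge\max_kG_k-d\log m\Big)\to1 .$$

**Theorem 1.** *Every sequence of procedures that is $d$-close to SL at level $\alpha$ satisfies*
$$\liminf_{m\to\infty}\ \sup_{\mathcal M_m}\mathrm{bFDR}\ \ge\ \min\{1,\pi_0\alpha_d\},\qquad \alpha_d=\rho\,\frac{e^{1/d}-1}{1-e^{-\rho/(\alpha d)}}. \tag{2}$$

The proof is in Section A.2. We always have $\alpha_d>\alpha$, with $\alpha_d\to\alpha$ as $d\to\infty$ and $\alpha_d\to\infty$ as $d\to0$. Hence any rule that maximizes (1) up to $o(\log m)$ has worst-case bFDR tending to one. This includes SL and any bounded offset of it. It also includes SLC when $\rho<\alpha$, because SLC maximizes the objective of level $\alpha-\rho$ up to $O(1)$.

### 3.2 SLB procedure

Choose a number $a>1$ and functions $b:\mathcal X\to(0,1]$ and $u:\mathcal X\to[0,1]$ that satisfy the balance equation
$$m(a-1)\,u\,w=\alpha\,n\,(1-b). \tag{3}$$
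The *default choice* depends on one parameter $\lambda>0$:
$$a=1+\frac{\alpha\lambda}m,\qquad u=\min\Big\{1,\frac n{2\lambda w}\Big\},\qquad b=1-\frac{\lambda uw}n . \tag{4}$$
It has $b\ge1/2$, and $u=1$ except at points of very large weight.

**Definition 1.** The support line by betting (SLB) at level $\alpha$ proceeds as follows.

- Form a set $\mathcal A$ of active test examples by including each $i$ independently with probability $u(X_{n+i})$.
- Compute
$$L(s)=a^{\#\{i\in\mathcal A:\,S_{n+i}>s\}}\prod_{j\le n:\,S_j>s}b(X_j),\qquad Z=\frac1{a-1}+\sum_{i\in\mathcal A}L(S_{n+i}).$$
- Draw $\hat\imath=i$ with probability $L(S_{n+i})/Z$ for $i\in\mathcal A$, and $\hat\imath=0$ with the remaining probability.
- Reject every test example, active or not, whose score is at least $\hat s$.

The function $L$ is the wealth of a gambler who reads the scores in decreasing order and bets that the next one comes from the test sample (compare Shafer, 2021). The draw is a form of the exponential mechanism (McSherry and Talwar, 2007). The computation needs one sort and one pass.

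**Theorem 2.** *Let $\alpha>0$ and $n,m\ge1$, and let Assumptions 1 and 2 hold. Then*
$$\mathrm{bFDR}(\mathrm{SLB})\le\pi\alpha$$
*in each of the following cases:*

*(a) the calibration examples are identically distributed;*

*(b) each $b(X_j)$, $j\le n$, is almost surely equal to a constant, which may depend on $j$.*

*In all other cases, $\mathrm{bFDR}(\mathrm{SLB})\le\pi\alpha\max_{j\le n}\mathbb E[1/b(X_j)]$.*

The proof is in Section A.3. With the default choice, case (b) covers equal average laws and observed strata. The factor in the last bound is then at most $1+2(\lambda/n)\max_j\mathbb Ew(X_j)$.

The proofs for SL fix all observations but one inlier and bound the set of positions at which that inlier would be the last discovery. This set changes with the inlier, so each inlier must have the right law. For SLB, the chance that an inlier with score $s$ is selected is at most the value that $L(s)/Z$ takes after that inlier is moved *anywhere* (Lemma 1). One random function therefore bounds the contributions of all inliers, and only their average law matters.

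**Corollary 1.** *For every $d>0$, a sequence of SLB procedures is $d$-close to SL at level $\alpha$ and satisfies $\sup_{\mathcal M_m}\mathrm{bFDR}\to\min\{1,\pi_0\alpha_d\}$. Thus (2) is the exact optimal trade-off.*

The proof is in Section A.4.

**Remark 1.** For $w\equiv1$ and constant $b$, the bound $\pi_0\alpha$ also holds under the assumption of Gao et al. (2026), namely that calibration and inlier scores are exchangeable given the novelty scores. See the end of Section A.3.

### 3.3 Adaptive SLB procedure

As in Storey et al. (2004), the factor $\pi_0$ can be estimated from the low scores. Fix $s_0\in\mathbb R$ and put
$$\hat\pi_0=\frac{1+\sum_{i\le m}\mathbf 1\{S_{n+i}\le s_0\}}{(m/n)\sum_{j\le n}w(X_j)\mathbf 1\{S_j\le s_0\}} .$$

**Definition 2.** The adaptive procedure ASLB is Definition 1 with $b$ as in (4), with $u$ from (4) multiplied by $\mathbf 1\{S>s_0\}$, and with $a=1+\alpha\lambda/(m\hat\pi_0)$. It rejects nothing if $\hat\pi_0=\infty$.

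**Theorem 3.** *Let Assumption 1 hold. Suppose that the calibration examples have a common law $P$ and that the inliers have a common law proportional to $wP$. Then $\mathrm{bFDR}(\mathrm{ASLB})\le\alpha$.*

The proof is in Section A.5. Here the density ratio is needed only up to a constant factor.

## 4 Optimal power at any calibration size

In this section all observations are independent, $\alpha\in(0,1)$, and $Q_0=w\bar P$ is the average inlier law. The utility of a threshold $s\in[-\infty,+\infty]$ is
$$U(s)=\alpha\bar Q(S\ge s)-Q_0(S\ge s).$$
Indeed, $m\pi_0U(s)$ equals $\pi_0\alpha$ times the expected number of discoveries, minus the expected number of false discoveries. A discovery thus pays off when its null probability is below $\pi_0\alpha$.

Let $s^*$ maximize $U$, and put
$$\mathrm{reg}(s)=U(s^*)-U(s),\qquad \mathrm{Regret}=\mathbb E\,\mathrm{reg}(\hat s).$$
Up to scaling, $\mathrm{reg}$ is the population regret of Soloff et al. (2024). They obtain the rate $m^{-2/3}$ for SL with a known null law. Gao and Zhao (2023) study threshold estimation from a sample of nulls.

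### 4.1 Upper bounds

Let $\mu=\bar Q+Q_0$ and define
$$I_s=\{x:s\wedge s^*<S(x)\le s\vee s^*\},\qquad \Delta(s)=\mu(I_s).$$
The effect of the weights near the boundary is measured by
$$\psi(\eta)=\sup_{s:\,\Delta(s)>0}\frac1{\Delta(s)}\int_{I_s}\min(\eta w,1)\,d\mu .$$

**Assumption 3.** There are $\gamma>0$ and $0<c_1\le c_2$ such that $c_1\Delta(s)^{1+\gamma}\le\mathrm{reg}(s)\le c_2\Delta(s)^{1+\gamma}$ for all $s$.

The regular case is $\gamma=1$, in which the likelihood ratio crosses its critical value with nonzero slope. Monotonicity is not required.

**Theorem 4.** *Run SLB with the default choice (4) and $1\le\lambda\le m$. Then*
$$\mathrm{Regret}\le\frac{\log(1+2\alpha\lambda)}\lambda+\frac{2\lambda}m+2\int\min\Big(\frac{\lambda w}n,1\Big)d\mu . \tag{5}$$
*Under Assumption 3, there is a constant $C=C(\alpha,\gamma,c_1,c_2)$ such that*
$$\mathrm{Regret}\le C\bigg\{\frac1\lambda+\Big(\frac\lambda m+\psi\Big(\frac\lambda n\Big)\Big)^{1+1/\gamma}\bigg\}. \tag{6}$$

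The proof is in Section A.6. Write $N=n\wedge m$. For fixed $\bar P$, $\bar Q$ and $w$, the bound (5) tends to zero as soon as $\lambda\to\infty$ and $\lambda/N\to0$. This needs no condition on $m/n$ or on the tails of $w$.

If $\psi(\eta)=O(\eta)$, which is a second-moment condition on the weights, the choice $\lambda=N^{(1+\gamma)/(1+2\gamma)}$ gives
$$\mathrm{Regret}=O\big(N^{-(1+\gamma)/(1+2\gamma)}\big). \tag{7}$$
This is $N^{-2/3}$ in the regular case.

### 4.2 A lower bound at every regular distribution

Smoothness or a parametric model allows $s^*$ to be estimated faster than (7) suggests. We now show that a procedure with a distribution-free guarantee cannot exploit this.

Call a procedure *valid* if its bFDR is at most $\alpha m_0/m$ whenever the observations are independent, the calibration examples have a common law $P'$, the inliers have law $wP'$, and the novelties have a common law. This asks much less than Theorem 2 provides.

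Fix $P$ with $Q_0=wP$ a probability measure, and $Q=\pi_0Q_0+(1-\pi_0)Q_1$ with $\pi_0\in(0,1)$. Let the calibration sample be iid from $P$ and the test sample iid from $Q$.

**Theorem 5.** *Suppose that Assumption 3 holds, that $\Delta(+\infty)>0$, and that for some constant $c_3$,*
$$\Big|\frac{dQ_0}{dQ}-\alpha\Big|\le c_3\,\Delta(S)^\gamma\quad Q\text{-a.e.},\qquad P(\Delta(S)\le h)\le c_3h\quad\text{for all }h>0. \tag{8}$$
*Then there are $c>0$ and $N_0$ such that, whenever $N\ge N_0$, every valid procedure satisfies*
$$\mathrm{Regret}\ge c\,N^{-(1+\gamma)/(1+2\gamma)}$$
*at $(P,Q)$. The procedure may be randomized and may depend on $P$, $Q$ and $\pi_0$.*

The proof, in Section A.7, is a change of measure in the spirit of Brown and Low (1996). The condition $\Delta(+\infty)>0$ says that the oracle rejects something. The first part of (8) says that the score determines the likelihood ratio near the boundary, up to the stated error.

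As an example, let $X=(Y,V)$ have independent standard normal coordinates under $P$, and let $S(X)=Y$. In the test sample, shift the mean of $V$ for all examples and increase the mean of $Y$ for the novelties. The weights are unbounded, all the conditions above hold with $\gamma=1$, and $\psi(\eta)=O(\eta)$. The best regret among valid procedures is therefore of order exactly $N^{-2/3}$, even when all parameters are known, and SLB attains it.

## 5 Interpretation under monotonicity

For non-identically distributed data, Xiang et al. (2026) define the local false discovery rate through average laws. In our notation, $\mathrm{lfdr}(s)$ is the density of the image of $\nu$ under $S$ with respect to the image of $\bar Q$. We set $\mathrm{lfdr}(+\infty)=0$ and $\max\emptyset=0$.

**Corollary 2.** *Suppose that all observations are independent, that $u\equiv1$, and that Assumption 2 and case (a) or (b) of Theorem 2 hold. Then SLB satisfies $\mathbb E\,\mathrm{lfdr}(\hat s)\le\pi\alpha$. If moreover $\mathrm{lfdr}(s')\le A\,\mathrm{lfdr}(s)+\delta$ for all $s'\ge s$, with $A\ge1$ and $\delta\ge0$, then*
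$$\mathbb E\Big[\max_{i\in R}\mathrm{lfdr}(S_{n+i})\Big]\le A\pi\alpha+\delta .$$

The proof is in Section A.8. The case $A=1$, $\delta=0$ extends the max-lfdr guarantee of Soloff et al. (2024) beyond the two-groups model. Only the average likelihood ratio has to be monotone. Other values of $A$ and $\delta$ bound the loss when monotonicity is approximate.

## 6 Conclusion and discussion

Boundary reliability does not require exchangeability. For independent data, a comparison of average laws suffices, provided that the boundary is drawn from a neighborhood of the support line. Theorem 1 and Corollary 1 give the exact size of this neighborhood. Theorems 4 and 5 show that, with light-tailed weights, the added robustness costs nothing in the order of the regret.

Several limitations remain. SLB is randomized. The parameter $\lambda$ does not affect validity, but its best value depends on the margin exponent, and we give no data-driven choice or numerical study. For heavy-tailed weights we do not claim that (6) is optimal. Serially dependent observations are not covered.

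## A Proofs

### A.1 Notation

Write $K(s)=L(s)/Z$. As $s$ decreases from $+\infty$, the wealth starts at $1$. It gains $(a-1)L(S_{n+i})$ at each active test score and loses $(1-b(X_j))L(S_j)$ at each calibration score. Summing the increments gives
$$(a-1)Z=L(-\infty)+\sum_{j\le n}(1-b(X_j))L(S_j). \tag{9}$$
The wealth is positive and never exceeds $1$ plus the total gains. Hence
$$\sum_{j\le n}(1-b(X_j))K(S_j)\le a-1,\qquad \sup_sL(s)\le(a-1)Z. \tag{10}$$
These relations hold for any number of points and do not use (3). Different telescoping sums underlie the proofs of Gao et al. (2026) and Soloff (2026).

### A.2 Proof of Theorem 1

Fix a rational $\beta$ with $\alpha<\beta<\min(\alpha_d,1/\pi_0)$. It suffices to obtain the lower bound $\pi_0\beta$.

Let $g=m/(\alpha(n+1))$, so that $g\le\rho/\alpha$ and $g\to\rho/\alpha$. Read all scores in decreasing order. Let $Y$ be the walk that starts at $0$ and moves by $+1$ at a test score and by $-g$ at a calibration score. For $k\ge1$, $G_k$ equals $Y-g$ just after the $k$-th test score.

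*Construction.* Choose an integer $r\sim(\log m)^3$ such that $r_0=\pi_0\beta r$ and $r_c=\beta r/\rho$ are integers. Let $J=\lfloor m/r^2\rfloor$. On disjoint score intervals, in decreasing order, place $J$ *blocks*, each followed by a *filler*, and then a *remainder*. Every example has a score uniformly distributed on the interval assigned to it.

- A block contains $r_c$ calibration examples and $r$ test examples, $r_0$ of which are null. Across a block, $Y$ changes by the deterministic amount $r-gr_c$, which is below $-1$ for large $m$.
- A filler contains the deterministic number of novelties that brings $Y$ back into $[0,1)$.
- Blocks and fillers use $O(Jr)=o(m)$ examples. The remainder contains all the others.

On each interval, the number of nulls is $m_0/n$ times the number of calibration examples. So $\nu=\pi_0\bar P$, and the configuration belongs to $\mathcal M_m$.

*Outside the blocks, $G$ is small.* We have $G_0=0$, and $Y<1$ on the fillers. On the remainder, $Y$ starts below $1$. Its steps are sampled without replacement from a bounded population whose mean tends to $\rho(1-1/\alpha)/(1+\rho)<0$. By Hoeffding's (1963) inequality for sampling without replacement, the first $k$ steps sum to at least $y>0$ with probability at most $e^{-c(y+k)}$, for some $c>0$. Summing over $k$, the maximum of $G$ outside the blocks is $O_{\mathbb P}(1)$.

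*Inside some block, $G$ is large.* We use the classical exponential tilting argument for high excursions (see Karlin and Dembo, 1992). Consider iid steps equal to $+1$ with probability $q=\rho/(\rho+\beta)=r/(r+r_c)$ and to $-\rho/\alpha$ otherwise. Their moment generating function is
$$\varphi(\theta)=qe^\theta+(1-q)e^{-\theta\rho/\alpha}.$$
Since $\beta>\alpha$, we have $\varphi'(0)<0$. Since $\beta<\alpha_d$, we have $\varphi(1/d)>1$. So there is $\theta\in(0,1/d)$ with $\varphi(\theta)=1$ and $\varphi'(\theta)>0$.

Choose $d<d'<d''<1/\theta$, and let $\ell=\lceil(d'+d'')\log m/(2\varphi'(\theta))\rceil$. Under the law tilted by $\theta$, the sum of $\ell$ steps lies in $[d'\log m,d''\log m]$ with probability tending to one. Under the original iid law, this event therefore has probability at least $(1-o(1))m^{-\theta d''}$.

In a block, any given sequence of the first $\ell$ labels has at least $(1-\ell/(r\wedge r_c))^\ell=1-o(1)$ times its iid probability. As $g\le\rho/\alpha$, the walk $Y$ reaches $d'\log m$ in a given block with probability at least $(1-o(1))m^{-\theta d''}$. The blocks are independent and $Jm^{-\theta d''}\to\infty$. Hence $\max_kG_k\ge d'\log m-g$ with probability tending to one.

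*Conclusion.* Since $d'>d$, a $d$-close procedure selects $\hat\imath$ in a block with probability tending to one. The law of the data does not depend on which $r_0$ of the $r$ test indices in each block are called null. Averaged over these choices, the bFDR is at least $r_0/r-o(1)=\pi_0\beta-o(1)$. Some choice does at least as badly. ∎

### A.3 Proof of Theorem 2

Let $X_{n+i}$ be independent of all other observations, and let $f\ge0$. Condition on everything except $X_{n+i}$ and its activation. In the notation of Lemma 1,
$$\mathbb E\big[f(X_{n+i})\mathbf 1\{\hat\imath=i\}\big]=\mathbb E\int f(x)u(x)K^{S(x)}(S(x))\,P_{n+i}(dx)\le\mathbb E\int fu\,K(S)\,dP_{n+i}. \tag{11}$$
The inequality holds by Lemma 1, because the actual function $K$ equals $K^{s'}$ for some $s'$.

The function $K$ on the right is the same for all $i$. Take $f=1$, sum over $\mathcal H_0$, and apply Assumption 2 and (3):
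$$\mathrm{bFDR}\le m\,\mathbb E\int uK(S)\,d\nu\le\pi\alpha\,T,\qquad T=\frac1{a-1}\sum_{j\le n}\mathbb E\int(1-b)K(S)\,dP_j. \tag{12}$$
It remains to bound $T$.

*Case (a).* Let $X_0\sim\bar P$ be independent of everything else, and let $K^+$ be computed with the calibration sample $X_0,\dots,X_n$. By Lemma 2(i), $K(S_0)\le K^+(S_0)$. By symmetry and (10),
$$(a-1)T\le n\,\mathbb E\big[(1-b(X_0))K^+(S_0)\big]=\frac n{n+1}\,\mathbb E\sum_{j=0}^n(1-b(X_j))K^+(S_j)\le a-1.$$

*Case (b).* By Lemma 2(iii) and independence,
$$\mathbb E\int(1-b)K(S)\,dP_j\le\mathbb E\int(1-b(x))K_x(S(x))\,P_j(dx)=\mathbb E\big[(1-b(X_j))K(S_j)\big].$$
Summing over $j$ and using (10) gives $T\le1$.

*General case.* Apply Lemma 2(ii), then the independence of $X_j$ and $K_\circ$, then Lemma 2(i). This yields the last display with the extra factor $\mathbb E[1/b(X_j)]$. Hence $T\le\max_j\mathbb E[1/b(X_j)]$. ∎

For Remark 1, fix $i\in\mathcal H_0$ and let $K^+$ be computed after transferring $X_{n+i}$ to the calibration sample. When $i$ is active, Lemmas 1 and 2(i) give $K(S_{n+i})\le K^+(S_{n+i})$. Exchangeability, (10) and (3) then give
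$$\mathbb P(\hat\imath=i)\le \frac{u(a-1)}{(n+1)(1-b)}\le\frac\alpha m .$$

### A.4 Proof of Corollary 1

Take $w=u=1$, $\theta=1/d+(\log m)^{-1/2}$, $a=e^\theta$ and $b=e^{-\theta g}$, with $g$ as in Section A.2. Equation (3) holds at the level $m(a-1)/(n(1-b))$, which tends to $\alpha_d$. By Theorem 2(b), the worst-case bFDR is at most $\pi_0\alpha_d+o(1)$.

The weight of $\hat k=k\ge1$ is $a^{k-1}b^{(n+1)p_{\sigma(k)}-1}=e^{\theta G_k}/(ab)$. The weight of $\hat k=0$ is $e^{\theta G_0}/(a-1)$. Both prefactors have finite positive limits. So, for any data,
$$\mathbb P\Big(G_{\hat k}<\max_kG_k-d\log m\ \Big|\ \text{data}\Big)\le C(m+1)m^{-\theta d}\to0 .$$
The sequence is thus $d$-close, and Theorem 1 gives the matching lower bound. ∎

### A.5 Proof of Theorem 3

Let $\bar w=\int w\,dP$, $Q_0=wP/\bar w$ and $q=Q_0(S\le s_0)$. Set $K=0$ when $a=1$. Fix $i\in\mathcal H_0$, and put
$$W=\sum_{j\le n}w(X_j)\mathbf 1\{S_j\le s_0\},\qquad T_i=\sum_{k\ne i}\mathbf 1\{S_{n+k}\le s_0\}.$$
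If $i$ is active, then $S_{n+i}>s_0$, so that $a=1+\alpha\lambda W/(n(1+T_i))$. Let $K^\varnothing$ be computed with this value of $a$ and without example $i$.

We have $u\,dQ_0=\frac n{\lambda\bar w}(1-b)\mathbf 1\{S>s_0\}\,dP$. With an independent $X_0\sim P$, Lemma 1 gives
$$\mathbb P(\hat\imath=i)\le\frac n{\lambda\bar w}\,\mathbb E\big[(1-b(X_0))\mathbf 1\{S_0>s_0\}K^\varnothing(S_0)\big].$$

Add $X_0$ to the calibration sample, and call the resulting quantities $W^+$, $a^+$ and $K^+$. On $\{S_0>s_0\}$ we have $a^+=a$, so $K^\varnothing(S_0)\le K^+(S_0)$ by Lemma 2(i). By symmetry in $X_0,\dots,X_n$ and (10),
$$\mathbb P(\hat\imath=i)\le\frac{n\,\mathbb E[a^+-1]}{\lambda\bar w(n+1)}=\alpha\,\mathbb E\Big[\frac q{1+T_i}\Big].$$
The equality uses $\mathbb EW^+=(n+1)\bar wq$ and the independence of $W^+$ and $T_i$.

Finally, $T_i$ is at least a binomial variable with parameters $m_0-1$ and $q$. The last expectation is therefore at most $(1-(1-q)^{m_0})/m_0\le1/m_0$. Summing over $\mathcal H_0$ concludes the proof. ∎

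### A.6 Proof of Theorem 4

Put $\tilde L=L/L(s^*)$ and $\tilde Z=Z/L(s^*)$. The threshold $\hat s$ is drawn with weight $\tilde L(S_{n+i})$ at each active test score and weight $\tilde L(+\infty)/(a-1)$ at $+\infty$. These weights sum to $\tilde Z$.

*Proof of (5).* By (10), $1/\tilde Z\le a-1=\alpha\lambda/m$. Lemma 3 with $f=e^{\lambda\,\mathrm{reg}}$ gives
$$\mathbb Ee^{\lambda\,\mathrm{reg}(\hat s)}\le(1+2\alpha\lambda)e^{\lambda B(\mathcal X)}.$$
Jensen's inequality yields (5).

*Proof of (6).* Let $\beta=\lambda/m+2\psi(\lambda/n)$, so that $B(I_s)\le\beta\Delta(s)$. Put
$$h=\max\big\{\lambda^{-1/(1+\gamma)},(2\beta/c_1)^{1/\gamma}\big\},\qquad\Lambda=\lambda h^{1+\gamma}\ge1.$$
We must show that $\mathrm{Regret}\le Ch^{1+\gamma}$. Since $\mathrm{reg}\le2$, we may assume that $h$ is below a small constant.

We first bound $\tilde Z$ from below. Choose $s_1$ with $\Delta(s_1)=h$, and let $I=I_{s_1}$. Then $\bar Q(I)+Q_0(I)=h$ and $|\alpha\bar Q(I)-Q_0(I)|\le c_2h^{1+\gamma}$. By (14) below, $\int_I(1-u)\,d\bar Q\le\beta h\le c_1h^{1+\gamma}/2$. So $\int_Iu\,d\bar Q\ge h/3$ for small $h$.

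Let $N_I$ be the number of active test examples in $I$, and let $\mathcal E=\{N_I\ge mh/6\}$. The definition of $h$ implies $mh^{1+2\gamma}\ge2/c_1$. Chernoff's bound then gives
$$\mathbb P(\mathcal E^c)\le e^{-mh/24}\le Ch^{1+\gamma}.$$
Let $V$ be the sum of $1/\tilde L(S_{n+i})$ over these $N_I$ examples. By the Cauchy–Schwarz inequality and Lemma 3,
$$\tilde Z\ge N_I^2/V\ \text{ on }\mathcal E,\qquad\mathbb EV\le2mh\,e^{2c_2\Lambda}.$$

For $k\ge0$, let $D_k=\{s:2^kh<\Delta(s)\le2^{k+1}h\}$, and let $Z_k$ be the total weight in $D_k$. On $D_k$ we have $B(I_s)\le c_1\Delta(s)^{1+\gamma}/2$, and hence
$$\lambda\big(B(I_s)-\mathrm{reg}(s)\big)\le-c_1\Lambda2^{k-1}.$$
Also $\bar Q(S\in D_k)\le2^{k+2}h$ and $1/(a-1)\le mh/\alpha$. Lemma 3 gives $\mathbb EZ_k\le C2^kmh\exp(-c_1\Lambda2^{k-1})$. Since $Z_k/\tilde Z\le1$,
$$\mathbb P(\hat s\in D_k,\mathcal E)\le\mathbb E\Big[\mathbf 1_{\mathcal E}\sqrt{Z_k/\tilde Z}\Big]\le\frac6{mh}\sqrt{\mathbb EZ_k\,\mathbb EV}\le C2^{k/2}e^{\Lambda(c_2-c_12^{k-2})}.$$

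Let $k_0\ge0$ be the least integer with $c_12^{k_0-3}\ge c_2$. For $k\ge k_0$, the right side is at most $C2^{k/2}\exp(-c_12^{k-3})$. Therefore
$$\mathrm{Regret}\le2\,\mathbb P(\mathcal E^c)+c_2(2^{k_0}h)^{1+\gamma}+C\sum_{k\ge k_0}(2^{k+1}h)^{1+\gamma}2^{k/2}e^{-c_12^{k-3}}\le Ch^{1+\gamma}.\qquad∎$$

### A.7 Proof of Theorem 5

Constants may depend on the fixed model, but not on $n$, $m$ or the procedure. Let $N$ be large, and put
$$\ell=\frac{dQ_0}{dQ},\qquad h=N^{-1/(1+2\gamma)},\qquad \varepsilon=h^\gamma,\qquad I=\{\Delta(S)\le h\}.$$
Note that $N\varepsilon^2h=1$. By (8), there is $h_0>0$ such that $\ell\le1$ on $\mathcal N=\{\Delta(S)\le h_0\}$.

*A perturbation.* Consider the linear map $\mathcal Tf=(\int f\,dP,\int f\,dQ_0,\int f\,dQ)$ on bounded functions supported in $\mathcal N$. Its range is finite-dimensional, so it has a bounded linear right inverse $\mathcal R$ on that range. By (8) and $\mu(I)\le2h$, we have $|\mathcal T\mathbf 1_I|\le Ch$. Thus $\phi=\mathbf 1_I-\mathcal R\mathcal T\mathbf 1_I$ is supported in $\mathcal N$ and satisfies
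$$\mathcal T\phi=0,\qquad\|\phi-\mathbf 1_I\|_\infty\le Ch,\qquad\int\phi^2\,d(P+Q)\le Ch .$$

If $n\le m$, set $P'=(1+\varepsilon\phi)P$ and $Q'=Q$. Otherwise set $P'=P$ and $Q'=(1-\varepsilon\phi)Q$. In both cases $P'$, $Q'$ and $Q_0'=wP'$ are probability measures, and $\ell'=dQ_0'/dQ'\ge\ell(1+\varepsilon\phi)$.

Moreover, $\ell'=\ell$ outside $\mathcal N$ and $\ell'\le1+o(1)$ on $\mathcal N$, so $\pi_0\ell'\le1$. Hence $Q'=\pi_0Q'_0+(1-\pi_0)Q_1'$ for some law $Q_1'$.

*Use of validity.* Under the perturbed model, draw the null labels independently with probability $\pi_0$. Given the data, example $i$ is null with probability $\pi_0\ell'(X_{n+i})$. Averaging the validity condition over the labels gives $\mathbb E'\hat\ell\le\alpha$, where $\hat\ell=\ell'(X_{n+\hat\imath})$ if $\hat\imath\ne0$ and $\hat\ell=0$ otherwise.

Write $\hat\Delta=\Delta(\hat s)$. By (8) and the inequality $\varepsilon\mathbf 1\{\hat\Delta>h\}\le\hat\Delta^\gamma$,
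$$\hat\ell\ge\alpha+\alpha\varepsilon-C\varepsilon h-C\hat\Delta^\gamma .$$
This also holds when $\hat\imath=0$ if $C$ is large enough, because $\Delta(+\infty)>0$. Taking expectations,
$$\mathbb E'\hat\Delta^\gamma\ge c\,\varepsilon. \tag{13}$$

*Change of measure.* Let $\mathcal L$ be the likelihood ratio of the perturbed data to the original data. For $|y|\le1$ we have $(1+y)^{1+\gamma}\le1+(1+\gamma)y+Cy^2$. Therefore $\mathbb E\mathcal L^{1+\gamma}\le(1+C\varepsilon^2h)^N\le e^C$.

By Hölder's inequality, $\mathbb E'\hat\Delta^\gamma\le C(\mathbb E\hat\Delta^{1+\gamma})^{\gamma/(1+\gamma)}$. With (13) and Assumption 3, this gives
$$\mathrm{Regret}\ge c_1\mathbb E\hat\Delta^{1+\gamma}\ge c\,h^{1+\gamma}.\qquad∎$$

### A.8 Proof of Corollary 2

Apply (11) with $f=\mathrm{lfdr}(S)$ and sum over all $i\in[m]$:
$$\mathbb E\,\mathrm{lfdr}(\hat s)\le m\,\mathbb E\int\mathrm{lfdr}(S)K(S)\,d\bar Q=m\,\mathbb E\int K(S)\,d\nu .$$
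By (12) and $T\le1$, this is at most $\pi\alpha$. The second claim follows because every rejected score is at least $\hat s$. ∎

## B Technical lemmas

**Lemma 1.** *Fix $a$, $b$, and all observations and activations except those of test example $i$. Write $K^s$ for the function $K$ when $i$ is active with score $s$, and $K^\varnothing$ when $i$ is inactive. Then $K^s(s)\le K^{s'}(s)$ for all $s\in\mathbb R$ and $s'\in\mathbb R\cup\{\varnothing\}$ that are not tied with another score.*

*Proof.* Use the same superscripts for $L$ and $Z$. By (9),
$$(a-1)Z^s=aL^\varnothing(-\infty)+\sum_{j\le n}(1-b(X_j))L^\varnothing(S_j)\,a^{\mathbf 1\{s>S_j\}} .$$
So $Z^s$ is nondecreasing in $s$, and $Z^\varnothing\le Z^s\le aZ^\varnothing$.

If $s'\le s$ or $s'=\varnothing$, then $L^{s'}(s)=L^s(s)$ and $Z^{s'}\le Z^s$. If $s'>s$, then $L^{s'}(s)=aL^s(s)$ and $Z^{s'}\le aZ^s$. ∎

**Lemma 2.** *Fix $a$, $b$, the activations and all observations except one calibration example. Write $K_x$ for the function $K$ when this example equals $x$, and $K_\circ$ when it is removed. Then:*

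*(i) $K_\circ(S(x))\le K_x(S(x))$;*

*(ii) $K_x\le K_\circ/b(x)$;*

*(iii) $K_{x'}(S(x))\le K_x(S(x))$ whenever $b(x')=b(x)$.*

*Proof.* We have $L_x(s)=L_\circ(s)\,b(x)^{\mathbf 1\{S(x)>s\}}$. By the definition of $Z$, it follows that $b(x)Z_\circ\le Z_x\le Z_\circ$. This gives (i) and (ii).

For (iii), suppose first that $S(x')\le S(x)$. Then the two numerators agree and $Z_{x'}\ge Z_x$. If instead $S(x')>S(x)$, then $L_{x'}(S(x))=b(x)L_x(S(x))$ and $Z_{x'}\ge b(x)Z_\circ\ge b(x)Z_x$. ∎

**Lemma 3.** *In the setting of Theorem 4, let $\tilde L=L/L(s^*)$, $\tau=\min(\lambda w/n,1)$ and $B(I)=\int_I(\lambda/m+2\tau)\,d\mu$. Define*
$$M_\pm(s)=\exp\big\{\lambda\big(B(I_s)\mp\mathrm{reg}(s)\big)\big\}.$$
*Then $\mathbb E\tilde L(s)^{\pm1}\le M_\pm(s)$ for every $s$. Moreover, for every $f\ge0$,*
$$\mathbb E\sum_{i\in\mathcal A}f(S_{n+i})\tilde L(S_{n+i})^{\pm1}\le2m\int f(S)M_\pm(S)\,d\bar Q .$$

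*Proof.* The default choice (4) satisfies
$$1-u\le\tau,\qquad u/a\ge1-\tau-\lambda/m,\qquad u/b\le1+2\tau. \tag{14}$$
For $I\subseteq\mathcal X$, let $L_I$ be the product of the wealth factors of the observations in $I$, and let $U_I=\alpha\bar Q(I)-Q_0(I)$. Independence, the inequality $1+y\le e^y$ and (14) give
$$\log\mathbb EL_I\le\lambda\int_Iu\,(\alpha\,d\bar Q-dQ_0)\le\lambda\big(U_I+B(I)\big),$$
$$\log\mathbb EL_I^{-1}\le-\alpha\lambda\int_I\frac ua\,d\bar Q+\lambda\int_I\frac ub\,dQ_0\le\lambda\big(-U_I+B(I)\big).$$

If $s\le s^*$, then $\tilde L(s)=L_{I_s}$ and $U_{I_s}=-\mathrm{reg}(s)$. If $s>s^*$, then $\tilde L(s)=L_{I_s}^{-1}$ and $U_{I_s}=\mathrm{reg}(s)$. This proves the first claim.

For fixed $s$, altering one test example changes $\tilde L(s)^{\pm1}$ by a factor of at most $a\le2$. So, given that $i$ is active with $X_{n+i}=x$, the expectation of $\tilde L(S(x))^{\pm1}$ is at most $2M_\pm(S(x))$. Integrating over $x$ and summing over $i$ proves the second claim. ∎
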